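# The exact cost of thresholding in short segment detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for finding short segments in a sequence of length $n$, such as the 4S algorithm of Hao, Niu, Xiao and Zhang, keep only the positions where the data exceed a threshold. We determine how much signal strength this costs when the segment length is unknown. The lower bounds cover every test based on a reduction of each observation to one of $k+1$ symbols. Let the noise be IID with Weibull-type tails, and let the length lie between $\ell$ and $N$, where $k\le N$, $N/\ell\to\infty$ and $N\log N=o(\log n)$. If all positions use the same reduction, the required strength grows by a factor asymptotic to $(N/\ell)^{1/k}$, and 4S attains this for $k=1$. If the reduction may vary with the position and $(k,\ell)\ne(1,1)$, the factor is asymptotic to $u/(1-e^{-u})$, where $u=\log(N/\ell)/(k-1/\ell)$. For Gaussian noise, one bit per observation and all lengths from a fixed $\ell\ge2$ up to $n$, the best position-dependent rule loses a factor asymptotic to $\frac{\ell}{\ell-1}\log\log n$. Every position-independent rule loses at least $n^{1/\ell-o(1)}$.

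## 1 Introduction

A copy number variant shows up in genomic data as a short stretch of shifted measurements. Its location, length and height are unknown, and the sequences are long. This makes it attractive to compress the data before searching them. The 4S algorithm of Hao et al. (2020) paints a position black if the absolute value of its observation exceeds a threshold, paints it white otherwise, and clusters the black positions. Its authors point out that a high threshold favors short, tall segments (their type A), while a low one favors long, low segments (type B). They suggest trying several thresholds, but do not quantify the conflict.

The problem is well understood for uncompressed data. In standard Gaussian noise, a short segment of length $L$ and height $\nu$ becomes detectable at $L\nu^2=2\log n$, and fast scans attain this boundary without knowing $L$ (Arias-Castro et al., 2005; Jeng et al., 2010; Chan and Walther, 2013). Cai and Yuan (2014) give rates for other signal shapes. Closest to our question, Arias-Castro and Grimmett (2013) analyze two particular tests built on thresholded data, for clusters of a given size. Arias-Castro et al. (2018) show that little is lost by keeping all the ranks. Quantizer design for testing a weak signal is classical (Kassam, 1977). Kipnis and Duchi (2022) and Lau and Scarlett (2026) study the value of interaction in one-bit mean estimation. Xie and Cardone (2026) obtain first-order optimal one-bit quickest detection using feedback, with a compact set of alternatives. We know of no earlier lower bound on the cost of an unknown segment length that holds for all quantizers of a given size.

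In this paper we prove such bounds and match them. There are four findings. First, for IID noise with Weibull-type tails and lengths in $[\ell,N]$ with $N\log(2N)=o(\log n)$, the minimax loss is the value of a deterministic covering problem. Second, we solve that problem as $N/\ell\to\infty$. No processing of one fixed thresholded sequence improves on 4S to first order, but moving the threshold along the sequence reduces the loss from $N/\ell$ to order $\log(N/\ell)$ when $\ell\ge2$. Third, for Gaussian noise, positive heights and all lengths, order $\log\log n$ thresholds per observation, set in advance, are necessary and sufficient for a bounded loss. Fourth, in the setting of the first finding with $\ell\ge2$, a single threshold that reacts to earlier colors loses a factor of at most 3.

## 2 Method

### 2.1 Notations and the main idea

We observe $X_j=\mu_j+\varepsilon_j$ for $1\le j\le n$. The noises are IID with a known density $f$ that is symmetric, positive and continuous, and
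$$-\log f(x)\sim H(x):=C|x|^\gamma\qquad(|x|\to\infty)$$
for some $C,\gamma>0$. It follows that $-\log\mathbb P(|\varepsilon_1|>x)\sim H(x)$. For standard Gaussian noise, $H(x)=x^2/2$. We write $b=\log n$.

A *segment* is a set of consecutive integers. Under the null hypothesis, $\mu=0$. Under the alternative, $\mu=\nu\mathbf 1_I$ for a segment $I$ with
$$\ell\le|I|\le N,\qquad |I|\,H(\nu)\ge R\,b. \tag{2.1}$$
We call $|I|H(\nu)$ the *strength* of the segment. The *risk* of a test is its type I error plus its largest type II error over (2.1). The integers $k,\ell,N$ may depend on $n$. Except in Theorems 2 and 3, we assume
$$1\le\ell\le N,\qquad 1\le k\le N,\qquad N\log(2N)=o(\log n). \tag{A}$$

Following the ball painting picture of Hao et al. (2020), a *rule* gives each position one of $k+1$ colors $Y_j$, and the test sees only the colors. We consider three classes of rules.

- In a *varying* rule, $Y_j$ is drawn from an arbitrary Markov kernel applied to $X_j$, independently over $j$. The kernels are chosen in advance and may depend on $j$.
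- A *fixed* rule is a varying rule whose kernels are all equal.
- In a *percentile* rule, $Y_j$ is a function, the same for all $j$, of the rank of $|X_j|$ among $|X_1|,\dots,|X_n|$.

Comparison with $k$ thresholds is an example. The 4S algorithm uses a fixed or percentile rule with $k=1$.

We say that a class of rules has *price* $r=r_n$ if two statements hold for every $\delta\in(0,1)$. At $R=(1+\delta)r$, some rule in the class and some test have risk tending to 0. At $R=(1-\delta)r$, all rules in the class and all tests have risk at least $1-o(1)$. Under (A), unpainted data have price 1, so the price measures the loss due to painting.

The idea is to measure a color by its rarity. Say that a color has *level* $x$ if its null probability is about $n^{-x}$. A segment stands out among $n$ locations when the levels of its colors add up to 1. On the other hand, a segment of length $L$ and strength $Rb$ cannot produce colors of level much above $R/L$. A color is therefore useless if its level is too high, and nearly useless if its level is too low.

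To formalize this, let a *schedule* be a periodic sequence $(A_j)_{j\in\mathbb Z}$ of sets, each containing at most $k$ positive numbers, called levels. Put
$$g_j(t)=\max\big(\{0\}\cup\{x\in A_j:x\le t\}\big).$$
The schedule is *$R$-covering* if
$$\sum_{j\in I}g_j(R/|I|)\ge1\quad\text{for every segment } I \text{ with }\ell\le|I|\le N. \tag{2.2}$$
Let $r_{\rm var}$ be the infimum of the $R$ for which such a schedule exists. Let $r_{\rm fix}$ be the infimum over constant schedules. Clearly $1\le r_{\rm var}\le r_{\rm fix}\le N/\ell$.

### 2.2 Algorithm

Fix a schedule and a small $\delta>0$. Define $c(x)$ by $\mathbb P(|\varepsilon_1|>c(x))=n^{-(1+\delta)x}$.

Step 1: painting. Let the score $s_j$ be the largest $x\in A_j$ with $|X_j|>c(x)$, or 0 if there is none.

Step 2: flagging. Flag each window of $N$ consecutive positions whose scores sum to at least 1.

Step 3: merging. Report the union of the flagged windows, and reject the null hypothesis if it is nonempty.

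### 2.3 Theory: lower bounds and optimality

The first lemma describes the algorithm.

**Lemma 1.** *Assume (A), and let $R\ge1$ and $\delta\in(0,1)$. The set $A_j$ may be chosen in advance or from the earlier colors.*

*(a) With probability tending to 1, no window free of signal is flagged.*

*(b) There is $a=a(\delta,f)>0$ such that the following holds for large $n$. If a signal segment has length $L\le N$ and strength at least $(1+3\delta)Rb$, then with probability at least $1-n^{-a/N}$ all its observations satisfy $|X_j|>c(R/L)$.*

The next result shows that no rule can do better than the best schedule. It allows $N$ to be bounded. As in Hao et al. (2020), a signal segment is *identified* if exactly one reported segment meets it, and that reported segment meets no other signal segment.

**Theorem 1.** *Assume (A). Fixed rules have price $r_{\rm fix}$, and varying rules have price $r_{\rm var}$. The lower bound $r_{\rm fix}$ also holds for percentile rules.*

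*The upper bounds are attained by the algorithm of Section 2.2. Suppose there are $K$ segments, each satisfying (2.1) with $R$ at least a fixed factor above the price. If their gaps are at least $2N$ and $\log K=o(b/N)$, then with probability tending to 1 the algorithm identifies all of them with no false positive.*

It remains to solve the covering problem. Write
$$\Delta=\log(N/\ell),\qquad \kappa=k-1/\ell,\qquad \psi(u)=\frac{u}{1-e^{-u}}.$$

**Theorem 2.** *As $N/\ell\to\infty$, the following hold uniformly in $k$ and $\ell$.*

*(a) $r_{\rm fix}\sim(N/\ell)^{1/k}$. For $k=1$, $r_{\rm fix}=N/\ell$ exactly.*

*(b) If $(k,\ell)\ne(1,1)$, then $r_{\rm var}\sim\psi(\Delta/\kappa)$. For $k=\ell=1$, $r_{\rm var}=N$ exactly.*

The term $1/\ell$ in $\kappa$ arises because one position in every $\ell$ must spend a threshold on the shortest segments. That threshold is too high to help with most other lengths.

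**Corollary 1.** *Assume (A) and $k=1$. Below $R=N/\ell$ by any fixed factor, every test based on a fixed or percentile rule has risk at least $1-o(1)$. Above it by any fixed factor, 4S has risk tending to 0, when run with threshold $c(1/\ell)$ for small enough $\delta$, no gap filling, and deletion of runs shorter than $\ell$.*

In other words, a single threshold that serves the shortest segments forces the longest ones to be just as tall. For Gaussian noise we can remove the restriction on the lengths.

**Theorem 3.** *Let the noise be standard Gaussian, let $\ell$ be fixed, and allow all lengths from $\ell$ to $n$ in (2.1). Let the height be positive, or of either sign if $k=1$.*

*(a) If $1\le k\le\sqrt{\log n}$ and $(k,\ell)\ne(1,1)$, varying rules have price*
$$\psi\Big(\frac{\log\log n}{k-1/\ell}\Big).$$

*(b) If $k=1$ and $0<\delta<1/\ell$, every test based on a fixed rule has risk at least $1-o(1)$ at $R=n^{1/\ell-\delta}$.*

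Thus the price in (a) is bounded exactly when $\log\log n=O(k)$. It tends to 1 exactly when $k/\log\log n\to\infty$. For $k=1$ and $\ell\ge2$, the smallest strength that suffices simultaneously for all lengths is, to first order,
$$L\nu^2=\frac{2\ell}{\ell-1}\,\log n\,\log\log n.$$

Finally, the logarithmic loss comes from choosing the thresholds in advance.

**Theorem 4.** *Assume (A) and $\ell\ge2$. With one threshold per position, chosen from the earlier colors, the risk can be made to tend to 0 for every fixed $R>3$.*

### 2.4 Implementation

Step 1 is a binary search and Step 2 is a moving sum. Once the thresholds are tabulated, the algorithm takes $O(n\log(k+1))$ operations. An asymptotically optimal constant schedule has levels $\ell^{-1}(N/\ell)^{-i/k}$ for $0\le i<k$. An asymptotically optimal varying schedule deals a fine geometric grid of levels out to the positions in rotation, and reserves a few places for the shortest segments. The details are in the proof of Theorem 2.

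## 3 Examples

**Example 1.** The simulations of Hao et al. (2020) use lengths from 8 to 40. Take this range and let $n\to\infty$. One fixed threshold has price 5. Two fixed thresholds have price $20/9$, attained by the levels $1/8$ and $1/18$; optimality follows from the recursion in the proof of Theorem 2(a).

One threshold that alternates between the levels $7/44$ and $1/11$ is already $40/11$-covering. Indeed, for $8\le L\le22$ both levels are at most $R/L$, and four copies of each sum to 1. For $23\le L\le40$, the segment contains at least eleven positions of level $1/11\le R/L$.

**Example 2.** Assume (A), $N/\ell\to\infty$ and $k\sim\log(N/\ell)$. The price tends to $e\approx2.72$ for fixed rules and to $e/(e-1)\approx1.58$ for varying rules.

## 4 Discussion

Under (A), the conflict between type A and type B segments is a property of the painting step, and no refinement of the clustering or of the $p$-values can remove it. With one bit per observation, $\ell\ge2$ and $N/\ell\to\infty$, the loss is $N/\ell$ for a fixed threshold, of order $\log(N/\ell)$ for a scheduled one, and bounded for a reactive one.

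Several tools in the proofs are borrowed. The truncated second moment method is standard (Ingster and Suslina, 2003). The function $g_j(t)$ is the revenue from offering the prices $A_j$ to a buyer of value $t$. The weight $t^{-2}$ in our lower bound is the equal-revenue density of auction theory (see Goldberg et al., 2006), and shifted geometric grids are familiar from online bidding (Chrobak et al., 2008).

Our results are first-order asymptotics for independent noise, and the upper bounds use its quantiles. They do not predict the power at a given sample size. We do not claim that the constant 3 in Theorem 4 is optimal, and we have not treated dependent noise.

## 5 Appendix

**Proof of Lemma 1.** (a) At a position without signal, conditionally on the past, $\mathbb P\{(1+\delta)bs_j\ge t\}\le e^{-t}$ for all $t>0$. Hence $\mathbb E\,e^{\theta(1+\delta)bs_j}\le(1-\theta)^{-1}$ for $0<\theta<1$, again conditionally on the past. Take $\theta=(1+\delta/2)/(1+\delta)$. A window free of signal is then flagged with probability at most $(1-\theta)^{-N}n^{-1-\delta/2}=o(1/n)$. A union bound completes the proof.

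(b) Since $Rb/L\ge b/N\to\infty$, we have $H(c(R/L))\le(1+2\delta)Rb/L$ for large $n$. Thus $c(R/L)\le(1-\eta)|\nu|$, where $(1-\eta)^\gamma=(1+2\delta)/(1+3\delta)$. The conclusion can fail only if $|\varepsilon_j|\ge\eta|\nu|$ somewhere on the segment. This has probability at most $N\exp\{-\eta^\gamma b/(2N)\}$, and $\log N=o(b/N)$. $\square$

We use the following standard lemma.

**Lemma 2.** *Let $\mathbb P_1,\dots,\mathbb P_M$ be alternatives with likelihood ratios $\Lambda_i$ against $\mathbb P_0$, and let $E_i$ be events. Suppose that, uniformly in $i\ne i'$, we have $\mathbb P_i(E_i)\to1$, $\Lambda_i\le o(M)$ on $E_i$, and $\mathbb E_0\Lambda_i\Lambda_{i'}\le1+o(1)$. Then every test has risk at least $1-o(1)$.*

**Proof of Lemma 2.** The variable $W=M^{-1}\sum_i\Lambda_i1_{E_i}$ has $\mathbb E_0W\to1$ and $\mathbb E_0W^2\le1+o(1)$. So $\mathbb E_0|W-1|\to0$. For any test,
$$M^{-1}\sum_i\mathbb P_i(\text{accept})\ge\mathbb E_0[W1_{\rm accept}]\ge\mathbb P_0(\text{accept})-o(1).\qquad\square$$

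**Proof of Theorem 1.** Let $r$ be $r_{\rm fix}$ or $r_{\rm var}$, according to the class.

*Upper bound.* Take an $R$-covering schedule with $R\le(1+\delta)r$. On the event in Lemma 1(b), $s_j\ge g_j(R/L)$ throughout the signal segment. By (2.2), every window containing the segment is flagged. Lemma 1(a) controls the type I error, and $\delta$ is arbitrary.

With $K$ segments, the event in Lemma 1(b) holds for all of them with probability at least $1-Kn^{-a/N}\to1$. The flagged windows meeting a given segment then form an interval that contains it and extends at most $N-1$ positions beyond each end. These intervals are separated from one another. By Lemma 1(a), no other window is flagged.

*Lower bound.* Let $R=(1-\delta_0)r$ with $\delta_0\in(0,1)$ fixed. Choose $\delta>0$ so small that $\rho=(1-3\delta)/(1+\delta)$ satisfies $\rho>(1+\delta)(1-\delta_0)$. For $\ell\le L\le N$, define $\nu_L>0$ and $t_L$ by
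$$H(\nu_L)=Rb/L,\qquad t_L=(1+\delta)R/L.$$
By (A), $H(\nu_L)/\log(2N)\to\infty$ uniformly in $L$. Let $\mathbb P_I$ be the alternative with height $\nu_{|I|}$ on $I$, and let $\Lambda_I$ be the likelihood ratio of the colors. We first treat fixed and varying rules.

Write the null probability of color $y$ at position $j$ as $n^{-w_j(y)}$. Colors of null probability zero never occur and are ignored. The most probable color has $w_j(y)\le\log(k+1)/b\le\delta/N$ for large $n$. Hence the set $B_j$ of values $w_j(y)$ exceeding $\delta/N$ has at most $k$ elements. Define $g_j$ from $B_j$.

*Step 1: very rare colors do not occur.* For $|I|=L$, let $E_I$ be the event that $w_j(Y_j)\le t_L$ for all $j\in I$. Put $\nu=\nu_L$. Since $f$ is bounded, there is $\eta\in(0,1)$ such that, for large $n$,
$$\frac{f(x-\nu)}{f(x)}\le e^{(1+\delta/2)H(\nu)}\quad\text{whenever }|x-\nu|\le\eta\nu. \tag{5.1}$$
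The colors with $w_j(y)>t_L$ have total null probability at most $(k+1)e^{-(1+\delta)H(\nu)}$. Therefore
$$\mathbb P_I(E_I^c)\le N\,\mathbb P(|\varepsilon_1|>\eta\nu)+N(k+1)e^{-\delta H(\nu)/2}\to0, \tag{5.2}$$
uniformly in $I$.

*Step 2: poor segments are invisible.* Call a segment $I$ of length $L\in[\ell,N]$ *poor* if $\sum_{j\in I}g_j(t_L)\le1-3\delta$. On $E_I$ we have $w_j(Y_j)\le g_j(t_L)+\delta/N$ for $j\in I$. So, for poor $I$,
$$\Lambda_I\le\prod_{j\in I}n^{w_j(Y_j)}\le n^{1-2\delta}\quad\text{on }E_I. \tag{5.3}$$
Disjoint segments have independent likelihood ratios under the null. By Lemma 2, it suffices to find $n^{1-\delta}$ disjoint poor segments.

*Step 3: there are many poor segments.* Suppose a maximal family of disjoint poor segments has fewer than $n^{1-\delta}$ members. Its complement contains a stretch $J$ of at least $n^\delta/4$ consecutive positions, and $J$ contains no poor segment.

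Round each $x\in B_j$ down to the largest number $(1+\delta)^{-i}\le x$ with $i\ge0$ an integer. This gives sets $B_j'$ and functions $g_j'\ge\min(g_j,1)/(1+\delta)$. Hence
$$\sum_{j\in I}g_j'(t_{|I|})\ge\rho\quad\text{for all segments }I\subset J\text{ with }\ell\le|I|\le N. \tag{5.4}$$
The rounded levels take $O_\delta(\log 2N)$ values. So there are only $\exp\{O_\delta(N\log2N)\}=n^{o(1)}$ possible words $(B_i',\dots,B'_{i+N-1})$. Two such words inside $J$, starting at $i<i'$, must coincide.

Extend $B_i',\dots,B'_{i'-1}$ periodically to $\mathbb Z$. Every window of length at most $N$ in the extension is a copy of a window in $J$, so (5.4) holds on all of $\mathbb Z$. Dividing all levels by $\rho$ gives a schedule that is $((1+\delta)R/\rho)$-covering. It is constant if the rule is fixed. Since $(1+\delta)R/\rho<r$, this contradicts the definition of $r$.

*Percentile rules.* Suppose that color $y$ is given to $n_y$ ranks, and define $w(y)$ by $n^{-w(y)}=n_y/n$. Step 3 is unchanged.

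In Step 1, apply (5.1) to replace $\mu_j$ by 0 at the one position $j\in I$ under consideration. The rank of $|X_j|$ among the $n-L+1$ observations without signal is then uniform. Its overall rank exceeds that rank by one of $0,\dots,L-1$. So each overall rank has probability at most $2N/n$. The last term of (5.2) gains a factor $2N$ and still tends to 0.

In Step 2, given the colors $Y_I$ on $I$, the other colors are uniformly arranged under both $\mathbb P_0$ and $\mathbb P_I$. Hence $\Lambda_I$ is the likelihood ratio of $Y_I$ alone. Under the null, colors are sampled without replacement. The bound $m(m-1)\cdots(m-t+1)\ge(m/e)^t$, valid for $t\le m$, shows that (5.3) holds with an extra factor $e^N=n^{o(1)}$. For disjoint $I$ and $I'$,
$$\mathbb P_0(Y_{I'}=y'\mid Y_I=y)\le\Big(1+\frac N{n-2N}\Big)^N\,\mathbb P_0(Y_{I'}=y').$$
Thus $\mathbb E_0\Lambda_I\Lambda_{I'}\le1+o(1)$, and Lemma 2 applies.

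*Unpainted data.* The upper bound 1 follows by taking the levels $1/\ell,\dots,1/N$ at every position. For the lower bound, take $R<1$ fixed and apply Lemma 2 to $\lfloor n/N\rfloor$ disjoint segments of length $N$. Use the events $\{|X_j-\nu_N|\le\eta\nu_N\text{ for all }j\in I\}$, on which (5.1) bounds the likelihood ratio by $n^{(1+\delta/2)R}$. $\square$

**Proof of Theorem 2.** By passing to subsequences, we may assume that $k$ is constant or tends to infinity.

(a) A constant schedule is $R$-covering exactly when the intervals $[1/x,R/x]$, with $x$ ranging over its levels, contain every integer in $[\ell,N]$. The levels in Section 2.4 give $r_{\rm fix}\le(N/\ell)^{1/k}$.

Conversely, put $L_0=\ell$ and $L_{i+1}=\lfloor RL_i\rfloor+1$. No interval contains two of the $L_i$, so an $R$-covering schedule forces
$$N<L_k\le R^k\ell+R^{k-1}+\dots+1\le R^k\ell\big(1+\min\{k,(R-1)^{-1}\}\big).$$
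The $k$th root of the last factor tends to 1. This is clear if $k\to\infty$, and if $k$ is constant the inequality forces $R\to\infty$. For $k=1$, one interval must contain both $\ell$ and $N$, so $r_{\rm fix}=N/\ell$.

(b) If $k=\ell=1$, segments of length 1 force every level to be at least 1. Segments of length $N$ then force $R\ge N$.

Otherwise $\kappa\ge1/2$. Put $u=\Delta/\kappa$. We use the facts that $\psi$ is increasing, that $\max(1,v)\le\psi(v)\le1+v$, and that $\psi(v)/v$ and $\psi(v)-v$ are decreasing.

*Lower bound.* Consider an $R$-covering schedule with $R\le\psi(u)\le1+2\Delta$. Put $t_0=R/N$, $t_1=1/\ell$ and $D=\log(t_1/t_0)=\Delta-\log R$. Then $D>0$ once $\Delta$ is large.

Let $G(t)$ be the average of $g_j(t)$ over a period. Averaging (2.2) over translates gives $G(R/L)\ge1/L$. For $t\in[t_0,t_1]$, take $L=\lceil R/t\rceil\in[\ell,N]$ to get $G(t)\ge t/(R+t)$. Since $t_1\le1\le R$,
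$$\int_{t_0}^{t_1}\frac{G(t)}{t^2}\,dt\ge\int_{t_0}^{t_1}\frac{dt}{t(R+t)}\ge\frac{D-\log2}R. \tag{5.5}$$

Let $m_j$ be the number of levels of $A_j$ below $1/\ell$. By (2.2), every $\ell$ consecutive positions contain a level of at least $1/\ell$. So the average of $m_j$ is at most $\kappa$.

The part of $[t_0,t_1)$ where $g_j>0$ splits into at most $m_j$ intervals $[\alpha,\beta)$ on which $g_j$ is constant and at most $\alpha$. Each contributes at most $1-e^{-\log(\beta/\alpha)}$ to $\int g_j(t)t^{-2}dt$, and the numbers $\log(\beta/\alpha)$ sum to at most $\Delta$. By concavity,
$$\int_{t_0}^{t_1}\frac{g_j(t)}{t^2}\,dt\le m_j\big(1-e^{-\Delta/m_j}\big),$$
where the right side is 0 if $m_j=0$. The right side is increasing and concave in $m_j$, so its average is at most $\kappa(1-e^{-u})=\Delta/\psi(u)$. Comparison with (5.5) gives
$$R\ge\psi(u)\Big(1-\frac{\log(2+4\Delta)}\Delta\Big).$$

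*Upper bound.* Fix $\delta=1/B$ with $B>10$ an integer. Think of each position as having $k$ places for levels. Cut $\mathbb Z$ into blocks of $Q$ positions, and suppose that $F\ge2$ places in each block are available for a grid. We choose $Q$ and $F$ below. Set
$$T=\Big\lceil\frac\Delta{\delta(F-1)}\Big\rceil,\qquad R=\frac{e^\delta}{1-\delta}\,Q\,\psi(\delta T),\qquad x_i=\frac R\ell e^{-\delta i}\quad(0\le i<FT).$$
Put $x_i$ in every block whose number is congruent to $i$ modulo $T$, always in the same place. Each block receives $F$ levels, and the period is $p=QT$.

Let $\ell\le L\le N$ and $t=R/L$. The first index with $x_i\le t$ is $\lceil\delta^{-1}\log(L/\ell)\rceil\le(F-1)T$. So the grid has at least $T$ levels not exceeding $t$. The largest $T$ of them lie in different blocks, and the largest one is at least $te^{-\delta}$. Over any $p$ consecutive positions, therefore,
$$\sum_jg_j(t)\ge te^{-\delta}\,\frac{1-e^{-\delta T}}{1-e^{-\delta}}\ge\frac{te^{-\delta}T}{\psi(\delta T)}=\frac p{(1-\delta)L}.$$
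A segment of length $L\ge p/\delta$ contains at least $(1-\delta)L/p$ disjoint periods, so it satisfies (2.2). Since $p/\delta\le R/\delta^2$, only the lengths $L<R/\delta^2$ remain. We reserve some places for them. We also leave one place per block unused, for the proof of Theorem 3.

*Case $k\to\infty$.* Take $Q=1$. Choose a constant $k_0$ with $(1+\delta)^{k_0-1}\ge\delta^{-2}$, and take $F=k-k_0-1$. Put the levels $R^{-i}$, $0\le i<k_0$, at every position. The level $R^{-i}$ covers the lengths in $[R^i,R^{i+1}]$. As $R\ge1+\delta$, all lengths up to $R/\delta^2$ are covered. Moreover $F-1\sim\kappa$, so $\delta T\le(1+o(1))u+\delta$ and
$$Q\psi(\delta T)\le(1+\delta+o(1))\psi(u).$$

*Case $k$ constant.* Take $m=\min(\ell,B)$ and $Q=mB$. Put level 1 at every $m$th position and level $\delta^2$ once in each block. Take $F=kQ-B-2$. Then
$$(F-1)/Q=k-1/m-3/Q\ge\kappa-4\delta>0.$$
Here $u\to\infty$ and $R\ge\Delta/k\to\infty$. A segment with $\ell\le L\le R$ contains a level $1\le R/L$. A segment with $R<L<R/\delta^2$ contains at least $\lfloor R/Q\rfloor$ positions with level $\delta^2<R/L$, and these sum to at least 1 eventually. Finally,
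$$Q\psi(\delta T)\le\frac\Delta{\kappa-4\delta}+O_\delta(1)\le\frac{1+o(1)}{1-8\delta}\,\psi(u).$$

In both cases $R\le(1+O(\delta)+o(1))\psi(u)$. Let $\delta\to0$. $\square$

**Proof of Corollary 1.** The lower bound follows from Theorem 1 and $r_{\rm fix}=N/\ell$. Under the null, a run of $\ell$ black positions occurs with probability at most $n\cdot n^{-1-\delta}$. By Lemma 1(b) with $R=N/\ell$, the signal segment is entirely black with probability tending to 1. $\square$

**Proof of Theorem 3.** (a) Put $N=\lfloor b/(\log b)^2\rfloor$ and $u=(\log b)/\kappa$. Then (A) holds and $\Delta\sim\log b$, so $\psi(\Delta/\kappa)\sim\psi(u)$. The lower bound follows from Theorems 1 and 2, since the alternatives used there have positive heights.

For the upper bound, let $R=(1+\delta_0)\psi(u)$ with $\delta_0>0$ fixed. Take $\delta$ small in terms of $\delta_0$. We combine two tests.

The first is the algorithm of Section 2.2 for the lengths $[\ell,N]$, with each comparison $|X_j|>c$ replaced by $X_j>c$. Lemma 1 remains valid for positive heights. This test handles all lengths $L\le N$. It also handles $L>N$ when $N\nu^2/2\ge Rb$, by considering a subsegment of length $N$. Since $R=O(\log b)$, the remaining alternatives satisfy
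$$L>N,\qquad L\nu^2\ge2Rb,\qquad0<\nu\le\tau/2,\qquad\text{where }\tau=(\log b)^2. \tag{5.6}$$

For the second test, cut the sequence into groups of $p=o(N)$ consecutive positions. Suppose that the colors of each group determine a variable $Z$ with two properties.

- Without signal, $Z$ is symmetric and $|Z|$ is stochastically at most $|\varepsilon_1|$.
- If the group lies in a segment of height $\nu$, then $\mathbb EZ\ge\beta\nu$ and $\mathbb EZ^2\le1+\nu^2$, for a constant $\beta>0$.

Reject if, for some $m$ of the form $\lfloor(1+\delta)^i\rfloor$, the sum of $m$ consecutive $Z$'s exceeds $\sqrt{2(1+\delta)mb}$. Under the null, $\mathbb Ee^{\theta Z}=\mathbb E\cosh(\theta Z)\le e^{\theta^2/2}$. So the type I error is $O(n^{-\delta}\log n)$.

Under (5.6), the segment contains $m\ge(1-2\delta)L/p$ whole groups for an admissible $m$. Their sum has mean at least $m\beta\nu$ and variance at most $m(1+\nu^2)$. Suppose that
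$$(1-2\delta)\beta^2R/p\ge1+2\delta. \tag{5.7}$$
Then the mean exceeds the critical value by a fixed factor. Also $m\to\infty$ and $m\nu^2\to\infty$, so Chebyshev's inequality gives power tending to 1, uniformly. It remains to construct $Z$. Write $\lambda=\log\log b$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function.

*Case $k\ge\lambda^2$.* At every position, use the thresholds $\pm\delta(1+\delta)^i$, $i\ge0$, up to the first pair beyond $\pm\tau$. There are $O(\lambda)=o(k)$ of them. By Theorem 2, the remaining places suffice for the first test.

Take $p=1$, and let $Z=z(X)$ be $X$ rounded toward zero to one of these thresholds or to 0. The function $z$ is odd, with $|z(x)|\le|x|$, and $z(x)\ge x/(1+\delta)$ on $[\delta,\tau]$. With $h(x)=\phi(x-\nu)-\phi(x+\nu)$, which is nonnegative for $x\ge0$,
$$\mathbb EZ=\int_0^\infty z(x)h(x)\,dx,\qquad\int_0^\infty xh(x)\,dx=\nu.$$
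By the mean value theorem, $h(x)\le\nu/2$ for all $x$, and $h(x)\le2\nu|\phi'(x/2)|$ for $x\ge\tau$. Hence $\mathbb EZ\ge\nu(1-\delta^2/4-o(1))/(1+\delta)$. We may take $\beta=1-2\delta$. As $R\ge1+\delta_0$, (5.7) holds for small $\delta$.

*Case $k<\lambda^2$.* Now $R\ge(\log b)/\lambda^2$. The schedule in the proof of Theorem 2 leaves one place unused in each block of $Q\le\delta^{-2}$ positions. There are $O(\lambda)$ powers of two $c\in[1,\tau]$. Form groups of $p=O(\lambda)$ positions so that each such $c$ receives two unused places in each group, at positions $j\ne j'$. Put the thresholds $c$ and $-c$ there, and define
$$Z^{(c)}=c\,\big(1\{X_j>c\}-1\{X_{j'}<-c\}\big).$$
Without signal, $Z^{(c)}$ is symmetric and $\mathbb P(Z^{(c)}\ne0)\le\mathbb P(|\varepsilon_1|>c)$, as required. Run the second test for every $c$. The total type I error still tends to 0.

Given $\nu$, take the largest $c\le\max(1,\nu)$. Then $\mathbb E(Z^{(c)})^2\le c^2\le1+\nu^2$ and
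$$\mathbb EZ^{(c)}=c\,\{\Phi(\nu-c)-\Phi(-\nu-c)\}.$$
This is at least $\nu\phi(1)$ if $\nu<2$, and at least $(\nu/2)\{1/2-\Phi(-4)\}$ if $\nu\ge2$. So we may take $\beta=1/5$, and (5.7) holds because $R/p\to\infty$.

If $k=1$, no position carries thresholds for both tests. We can then keep $|X_j|$ in the first test and use absolute values of the sums in the second. This handles both signs.

(b) Let $q$ be the null probability of the rarer color. Suppose first that $q\ge n^{-1/\ell+\delta/4}$. A segment of length $\ell$ and any height has likelihood ratio at most $q^{-\ell}=o(n)$. Lemma 2 applies to $\lfloor n/\ell\rfloor$ disjoint such segments.

Otherwise, take $\nu=\sqrt2$ and $L=\lceil Rb\rceil$, which satisfy (2.1). By Hölder's inequality, the rarer color has probability $O(q^{1-\delta/4})=O(n^{-1/\ell+\delta/2})$ at each position of the segment. Under either hypothesis, it is therefore absent from the segment with probability tending to 1. The two laws of the colors have total variation distance tending to 0. $\square$

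**Proof of Theorem 4.** While idle, use level $1/N$. A black position seen while idle starts an episode, which occupies the next $N-1$ positions. During an episode, use level $2^{-w}$, where $w$ is the number of white positions so far in that episode. Apply Steps 2 and 3 of the algorithm to the resulting scores. Lemma 1(a) controls the type I error.

Consider a signal segment of length $L\in[2,N]$ and strength at least $3(1+3\delta)b$. With probability at least $1-Nn^{-1/N}\to1$, none of the preceding $N-1$ observations exceeds $c(1/N)$ in absolute value. The rule is then idle when the segment begins. By Lemma 1(b), with probability tending to 1, every position of the segment that uses a level at most $3/L$ is black. In particular, the first position starts an episode.

The integer intervals $[i+1+2^i,\,3\cdot2^i]$, $i\ge0$, cover all integers from 2 on, because $i+1\le2^i$. Choose one that contains $L$. Then $2^{-i}\le3/L$, so $w$ never exceeds $i$ on the segment. At least $L-1-i\ge2^i$ of its remaining positions are therefore black, each with score at least $2^{-i}$. The scores sum to at least 1, and the test rejects. $\square$
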